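\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\XM}{\mathcal{X}^{\mathsf{M}}}
\newcommand{\XU}{\mathcal{X}^{\mathsf{U}}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large \textsc{Optimal Confidence Intervals for Synthetic Decomposition without Rank Conditions}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

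\begin{quote}\small
\textsc{Abstract.} Synthetic decomposition predicts the outcome of a new policy in a target region by a convex combination of regression functions from source regions. The confidence interval of Canen and Song (2023) is uniformly valid when the Gram matrix of these functions and an associated variance matrix are bounded away from singularity. In this paper, we remove both conditions and determine how short a valid interval can be. Under synthetic transferability and a mean-square bound on the first-step estimators, our interval is valid at every sample size. Its excess over the identified set is governed by an explicit information matrix, and a matching lower bound holds over the rotations of each configuration of sources. The bounds agree up to a constant when the information exceeds $\log n$, and up to $(\log n)^{1/4}$ otherwise. No valid interval avoids the latter factor. For regression functions of smoothness $s>d/2$ in $d$ covariates, we obtain the minimax rate for every degree of collinearity.

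\medskip
\noindent\textsc{Key words:} Synthetic Decomposition, Weak Identification, Partial Identification, Minimax Rates, Adaptive Inference

\medskip
\noindent\textsc{JEL Classification: C12, C14, C54}
\end{quote}

\section{Introduction}

A policymaker who considers an untried policy can often look at regions that have already adopted it. Canen and Song (2023), henceforth CS, turn this idea into a method. They write the outcome-policy relationship of the target region as a weighted average of those of $K$ source regions. The weights are fitted on the part of the population for which the target's own data are informative, and are used to predict the outcome for the rest. Their main result on inference (Theorem 3.1) shows that a Bonferroni confidence interval for this prediction is uniformly asymptotically valid.

That result requires the Gram matrix $H$ of the source relationships, and a variance matrix $V$, to have eigenvalues bounded away from zero. However, a researcher selects source regions because they resemble the target, and regions that resemble the target resemble each other. Thus $H$ can be nearly singular precisely when the method is most credible. Validity alone is easy to restore, because the range of the $K$ single-source predictions always contains the truth. The difficulty is to retain as much precision as the data allow. The source relationships are estimated nonparametrically, so their differences can be smaller than their estimation errors and still be informative.

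In this paper, we solve this problem up to constants. First, we propose an interval that has correct coverage at every sample size, with no condition on $H$ or $V$. In place of asymptotic linearity and an $n^{-1/4}$ rate for the first-step estimators, we use a mean-square bound on their linear functionals.

Second, we characterize the best possible precision for each configuration of sources. We define an information matrix $\I$ and, from it, a benchmark $\ell_n$. Our interval exceeds the identified set by at most a multiple of $\kappa_n\ell_n$ (Theorem \ref{thm:main}). With a dyadic sieve, $\kappa_n$ is bounded when the information is at least of order $\log n$, and is $O((\log n)^{1/4})$ in all cases. Conversely, every valid interval has excess at least of order $\ell_n$ at some rotation of the given sources, where rotations preserve the Gram matrix, the smoothness and the identified set (Theorem \ref{thm:lower}). The factor $(\log n)^{1/4}$ cannot be reduced (Theorem \ref{thm:adapt}). These statements cover strong, weak and partial identification, and weights on the boundary of the simplex.

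Third, we derive the minimax rate when the relationships have smoothness $s>d/2$ in $d$ covariates (Theorem \ref{thm:minimax}). Suppose that sources which are close where the weights are fitted also make close predictions. Then $\sqrt n$-inference is possible if and only if the smallest relevant eigenvalue of $H$ is at least of order $n^{-2s/(2s+d)}$. With no eigenvalue condition, the optimal rate is $n^{-2s/(4s+d)}$.

Our assumptions and those of CS are not nested. We maintain their synthetic transferability condition, whereas their theorem also covers a pseudo-true prediction when the condition fails. We treat the matched group as known, and finite-sample coverage uses a known bound on the noise level. As in CS, $K$ is fixed. We do not optimize constants.\medskip

\noindent\textbf{Related Literature} The closest work is CS and Canen and Song (2025). The latter paper allows a singular $H$ but inverts a variance matrix. In Section \ref{sec:role}, we show that in the present model this matrix is singular whenever the weights are not unique. Our problem is also one of inference in a linear system with estimated coefficients. Cox, Shi and Shimizu (2025) obtain uniform validity under a stable rank condition, and Liu (2025) obtains pointwise validity without one. Bai et al.\ (2026) give a uniformly valid split-sample test that allows growing dimensions. For finite systems with bounded unknowns, Budanova and Mbakop (2026) combine uniform validity with $\sqrt n$ local power at each fixed distribution. Our system has a continuum of equations, and our main concern is the optimal length uniformly near degeneracy, which to our knowledge these papers do not determine. Meng and Li (2026) study optimal lengths in a different transfer problem, where sources lie within known distances of the target.

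Several ingredients come from the literature on instrumental variables. Our statistic is a split-sample version of that of Anderson and Rubin (1949), as in Dufour and Jasiak (2001). With one regressor and one block of instruments, $\I$ has the form of the inverse variance under many instruments (Bekker (1994)). Averaging over rotations is used by Chamberlain (2007), Moreira (2009) and Koles\'ar (2018). Mikusheva and Sun (2022) use it to show that consistent testing with $J$ instruments needs a concentration parameter of larger order than $\sqrt J$. Our bounds are non-asymptotic, allow Gram matrices of any rank, and combine many blocks of unknown strength. Measuring precision by a modulus of continuity follows Donoho (1994) and Cai and Low (2004). The rate $n^{-2s/(4s+d)}$, the existence of a price for adaptation, and the sparse prior behind Theorem \ref{thm:adapt} are known from signal detection (Spokoiny (1996), Baraud (2002), Ingster and Suslina (2003)).

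Section 2 describes the model and the benchmark. Section 3 presents the interval and the upper and lower bounds. Section 4 applies them to nonparametric regression, and Section 5 concludes. All proofs are in the Supplemental Note.

\section{Synthetic Decomposition with Collinear Sources}

\subsection{The Prediction Problem}

Let $P_0$ be the distribution of the covariates in the target population. Its support is partitioned into a \textit{matched group} $\XM$ and an \textit{unmatched group} $\XU$. For $k=0,1,\dots,K$, with $K\ge2$, let $f_k(x)$ be the conditional average outcome in population $k$ under the new policy. (CS write it as $m_k(\mu_k(x,v_0^*),x)$.) The source functions $f_1,\dots,f_K$ are identified on both groups, and the target function $f_0$ only on $\XM$. The parameter of interest is $\theta_0=\int f_0\,dP_0$. Let $\Delta$ denote the simplex in $\R^K$.

\begin{assumption}[Synthetic Transferability]\label{as:transfer}
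For some $w_0\in\Delta$, we have $f_0=\sum_{k=1}^Kw_{0,k}f_k$ on $\XM\cup\XU$.
\end{assumption}

Fix a known measure $\nu$ with the same null sets as $P_0$, such as Lebesgue or counting measure, and suppose that each $f_k$ is in $L^2(\nu)\cap L^1(P_0)$. For functions, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\XM,\nu)$. For vectors, $\|\cdot\|$ is the Euclidean norm. For $u\in\R^K$, let $Fu$ be the restriction of $\sum_ku_kf_k$ to $\XM$. Define
\[
\theta(w)=a+b'w,\qquad a=\int_{\XM}f_0\,dP_0,\qquad b_k=\int_{\XU}f_k\,dP_0,
\]
and
\[
\W=\{w\in\Delta:\|Fw-f_0\|=0\},\qquad \Theta_I=\{\theta(w):w\in\W\}.
\]
The interval $\Theta_I$ is the identified set of Theorem 2.1 of CS, and $\theta_0=\theta(w_0)$. We measure the precision of a confidence set $C$ by its \textit{excess},
\[
\ex(C)=\sup_{\theta\in C}\dist(\theta,\Theta_I),\qquad \ex(\varnothing)=0.
\]
The length of $C$ is at most that of $\Theta_I$ plus $2\ex(C)$.

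\subsection{The Role of the Eigenvalue Conditions}\label{sec:role}

CS use the statistic $\hat Hw-\hat h$, where $\hat H$ and $\hat h$ estimate $H_{kl}=\int_{\XM}f_kf_l\,dP_0$ and $h_k=\int_{\XM}f_kf_0\,dP_0$. Their Assumption 3.3 bounds from below the eigenvalues of $H$ and of the asymptotic variance $V$ of this statistic. Their Section A.4 drops the condition on $H$, but still inverts $V$ on $\{u:\mathbf 1'u=0\}$.

Under Assumption \ref{as:transfer}, this inverse does not exist when the weights are not unique. Take $w\in\W\setminus\{w_0\}$ and $u=w-w_0$. Then $u'(\hat Hw_0-\hat h)$ is the sample average of the product of an estimator of $Fu$ and an estimator of $Fw_0-f_0$. Both functions are zero, so this is an average of products of estimation errors, which is $o_P(n^{-1/2})$ by Assumption A.4 of CS. Hence $u'Vu=0$.

\subsection{Effective Information}

Fix mutually orthogonal subspaces $S_1,\dots,S_B$ of $L^2(\XM,\nu)$, which we call \textit{blocks}, with finite dimensions $J_j\ge1$. Let $\SSS$ be their sum, and let $\Pi_j$ and $\Pi$ be the projections on $S_j$ and $\SSS$. In the leading example, the blocks are wavelet levels and $B$ is of order $\log n$, where $n$ is the sample size. Let $H_j$ be the $K\times K$ matrix with entries $\ip{\Pi_jf_k}{\Pi_jf_l}$. We define the \textit{effective information} as
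\begin{equation}\label{eq:info}
\I=n\sum_{j=1}^BH_j\left(H_j+\frac{J_j}{n}I_K\right)^{-1}H_j,\qquad \|u\|_\I^2=u'\I u.
\end{equation}
If the sources were known, block $j$ would contribute $nH_j$. The ridge term $J_j/n$ is the cost of having to learn where in $S_j$ they lie. The benchmark for the excess is
\begin{equation}\label{eq:bench}
\ell_n=n^{-1/2}+\omega(1),\qquad \omega(t)=\max\left\{\dist(\theta(w),\Theta_I):w\in\Delta,\ \|w-w_0\|_\I\le t\right\}.
\end{equation}
We also define the information in the least favorable direction, and an associated factor:
\[
\gamma_n=\inf_{w\in\Delta\setminus\W}\frac{\|w-w_0\|_\I^2}{\dist(w,\W)^2},\qquad \kappa_n=1+\min\left\{B^{1/4},(B/\gamma_n)^{1/2}\right\},
\]
with $\inf\varnothing=\infty$ and $B/0=\infty$. Since $Fu=0$ implies $\I u=0$, we can replace $w_0$ in these definitions by any element of $\W$. None of these quantities needs to be estimated.

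\section{Estimation and Confidence Intervals}

\subsection{Estimation}

We split the data into three independent parts. Part $r=1,2,3$ yields estimators $\hat f_k^{(r)}\in L^2(\XM,\nu)$, $k=0,\dots,K$. We also take estimators $\hat a$ and $\hat b_k$, which may use all the data, and let $\hat\theta(w)=\hat a+\hat b'w$.

\begin{assumption}\label{as:mse}
There is $\sigma<\infty$ such that the following hold.

(i) $\E\ip{g}{\hat f_k^{(r)}-f_k}^2\le\sigma^2\|g\|^2/n$ for all $k$, $r$ and nonrandom $g\in\SSS$.

(ii) $\E(\hat a-a)^2\le\sigma^2/n$, and $\E(\hat b_k-b_k)^2\le\sigma^2/n$ for all $k\ge 1$.
\end{assumption}

The assumption says that weighted averages of the conditional average outcomes are estimated at the parametric rate. The estimators may be biased, dependent across regions, and inconsistent in norm. For example, suppose that we observe $n$ i.i.d.\ pairs with $\E[Y\mid X]=f_k(X)$ and $\E[Y^2\mid X]$ bounded, where $X$ has a known $\nu$-density $p_k$ bounded away from zero. Estimating $\ip{g}{f_k}$ by the sample mean of $g(X)Y1\{X\in\XM\}/p_k(X)$ gives (i) for any $\SSS$, with no smoothness. Section 4 treats unknown densities.

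\subsection{Confidence Intervals for $\theta_0$}

Write $P_\Z$ for the projection on a subspace $\Z$. Fix $\alpha\in(0,1)$ and a number $\bar\sigma\ge1$.\medskip

(\textbf{Step 1}) Let $\Z_1$ be the span of $\{\Pi_j\hat f_k^{(1)}:1\le j\le B,\ 1\le k\le K\}$.\medskip

(\textbf{Step 2}) Let $\Z_2$ be the span of $\{P_{\Z_1}\hat f_k^{(2)}:1\le k\le K\}$.\medskip

(\textbf{Step 3}) Let $\tilde C=\{w\in\Delta:T(w)\le8K\bar\sigma^2/\alpha\}$, where
\[
T(w)=n\Big\|P_{\Z_2}\Big(\sum_{k=1}^Kw_k\hat f_k^{(3)}-\hat f_0^{(3)}\Big)\Big\|^2.
\]

(\textbf{Step 4}) Report
\[
C_{1-\alpha}=\left\{\theta\in\R:n(\hat\theta(w)-\theta)^2\le8\bar\sigma^2/\alpha\text{ for some }w\in\tilde C\right\}.
\]

Step 1 learns where the sources lie within each block, and Step 2 learns how to weight the blocks. This leaves at most $K$ test functions, which are independent of the data used in Step 3. The set $\tilde C$ is convex, so $C_{1-\alpha}$ is an interval, possibly empty, whose endpoints solve two convex programs.

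\subsection{Uniform Validity and Excess Length}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:transfer} and \ref{as:mse} hold.

(i) If $\bar\sigma\ge\sigma$, then $P\{\theta\in C_{1-\alpha}\}\ge1-\alpha$ for each $\theta\in\Theta_I$, and in particular for $\theta_0$.

(ii) For each $\epsilon>0$, there is $M$, depending only on $(K,\sigma,\alpha,\epsilon)$, such that
\[
P\left\{\ex(C_{1-\alpha})\le M\bar\sigma\kappa_n\ell_n\right\}\ge1-\epsilon.
\]
\end{theorem}

Both statements hold for every $n$, so they are uniform over the distributions that satisfy the assumptions with a given $\sigma$. If no bound on $\sigma$ is known, we can let $\bar\sigma$ diverge arbitrarily slowly. This gives uniform asymptotic validity at the cost of the factor $\bar\sigma$ in (ii). At a fixed distribution, the excess has the parametric order whatever the rank of $H$.

\begin{corollary}\label{cor:fixed}
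Let the blocks be the first $B$ terms of a fixed orthogonal decomposition of $L^2(\XM,\nu)$, with $B\to\infty$ and $B=O(n)$. If Assumptions \ref{as:transfer} and \ref{as:mse} hold with $P_0$, $f_0,\dots,f_K$, $\sigma$ and $\bar\sigma$ fixed, then $\ex(C_{1-\alpha})=O_P(n^{-1/2})$.
\end{corollary}

Our critical values are conservative, so the interval of CS can be shorter by a constant factor when $H$ is well conditioned. The two can be combined. Suppose that $\hat H$ is uniformly consistent and that their interval is uniformly valid on $\{\lambda_{\min}(H)\ge2\eta\}$ for a fixed $\eta>0$. Report their interval if $\lambda_{\min}(\hat H)\ge3\eta$, ours if $\lambda_{\min}(\hat H)\le\eta$, and the union otherwise. With probability tending to one uniformly, the result contains theirs when $\lambda_{\min}(H)\ge2\eta$, contains ours when $\lambda_{\min}(H)<2\eta$, and equals theirs when $\lambda_{\min}(H)\ge4\eta$. It is therefore uniformly asymptotically valid as well.

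\subsection{Lower Bounds}

We prove lower bounds in a Gaussian model with known covariate distributions. They then apply to any model that contains it.

\begin{assumption}\label{as:gauss}
(i) $\nu(\XM)=\nu(\XU)=1$, $P_0=\nu/2$, and $S_1$ consists of the constant functions on $\XM$.

(ii) The data are independent pairs $(X_{ki},Y_{ki})$, $0\le k\le K$, $1\le i\le n$, with $X_{ki}\sim P_0$ and $Y_{ki}\mid X_{ki}\sim N(f_k(X_{ki}),1)$. The outcome $Y_{0i}$ is observed only if $X_{0i}\in\XM$.
\end{assumption}

Let $\pi_n$ be the probability that $\sum_{i:X_{ki}\in\XM}g(X_{ki})^2>n\|g\|^2$ for some $k$ and some $g\in\SSS$. The sum has mean $n\|g\|^2/2$, and $\pi_n\to0$ for the sieves of Section 4.

A \textit{configuration} is a list $(f_1,\dots,f_K,w_0)$, with $f_0$ given by Assumption \ref{as:transfer}. A \textit{rotation} is an orthogonal map of $L^2(\XM,\nu)$ that maps each of $S_2,\dots,S_B$ onto itself and is the identity on $S_1$ and $\SSS^\perp$. We rotate a configuration by applying the map to every $f_k$ on $\XM$, leaving $w_0$ and the values on $\XU$ unchanged. This preserves $H$, each $H_j$, $a$, $b$ and $\W$, and hence also $\Theta_I$, $\ell_n$ and $\kappa_n$. Allowing for rotations rules out procedures that have the true source functions built into them. Confidence sets below may be randomized.

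\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{as:gauss} holds. For all $\epsilon,L>0$, there is $c>0$, depending only on $(K,L,\epsilon)$, with the following property. Take any configuration with $\|f_k-\Pi f_k\|\le L/\sqrt n$ for all $k$. Let $C$ cover $\theta_0$ with probability at least $1-\alpha$ at all configurations obtained from it by rotating, changing $w_0$, and adding to the sources on $\XU$ a common constant of absolute value at most $n^{-1/2}$. Then, at some rotation of the given configuration,
\[
P\{\ex(C)\ge c\,\ell_n\}\ge1-\alpha-\epsilon-\pi_n.
\]
\end{theorem}

Thus Theorem \ref{thm:main}(ii) is sharp up to a constant whenever $\gamma_n\ge B$, and up to $B^{1/4}$ in all cases. The next result shows that the second factor is unavoidable.

\begin{theorem}\label{thm:adapt}
Suppose that Assumption \ref{as:gauss} holds and $\dim\SSS\le n$. For each $\epsilon>0$, there are $c>0$ and $B_0$, depending only on $\epsilon$, such that the following holds if $B\ge B_0$. Let $C$ cover $\theta_0$ with probability at least $1-\alpha$ at every configuration in which each source lies in the unit ball of $\SSS$ on $\XM$ and is identically $0$ or $1$ on $\XU$. Then, at one of these configurations,
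\[
P\{\ex(C)\ge c\,B^{1/4}\ell_n\}\ge1-\alpha-\epsilon-\pi_n.
\]
\end{theorem}

\section{Application: Nonparametric Regression}

\subsection{The Model and the Estimators}

Let $\XM$ and $\XU$ be disjoint unit cubes in $\R^d$, let $\nu$ be Lebesgue measure, and fix $L\ge2$.

\begin{assumption}\label{as:reg}
We observe $n$ i.i.d.\ draws from $P_0$ and, for each $k=0,\dots,K$, $n$ i.i.d.\ pairs $(X,Y)$ with $\E[Y\mid X]=f_k(X)$ and $\operatorname{Var}(Y\mid X)\le L$. The samples are independent. For $k=0$, $Y$ is observed only if $X\in\XM$. In each sample, the covariates have an unknown density on $\XM\cup\XU$ with values in $[1/L,L]$.
\end{assumption}

On each cube, take orthogonal spaces $S_1,S_2,\dots$, with $S_1$ the constants. We require, for some $c_0$, that $2^{jd}/c_0\le J_j\le c_02^{jd}$, and that an orthonormal basis $\phi$ of $S_1\oplus\dots\oplus S_j$, written as a vector, satisfy $\sup_x\|\phi(x)\|^2\le c_0(J_1+\dots+J_j)$. Wavelets and piecewise polynomials on dyadic partitions give such spaces. Let $B$ be the largest integer with $\dim\SSS\le n/\log^2n$, so that $B$ is of order $\log n$.

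Split each sample of pairs into three parts of size $\lfloor n/3\rfloor$. On each cube (only $\XM$ for $k=0$), let $\hat f_k^{(r)}$ be the least squares estimator in $\SSS$ from part $r$. We set it to zero if the sample average of $\phi\phi'$, with $\phi$ the basis of $\SSS$ extended by zero off the cube, has an eigenvalue below $1/(2L)$. Let $\hat a$ and $\hat b_k$ be the averages of $\hat f_0^{(1)}1_{\XM}$ and $\hat f_k^{(1)}1_{\XU}$ over the draws from $P_0$.

\begin{lemma}\label{lem:reg}
Suppose that Assumption \ref{as:reg} holds and that, on each cube, $\|f_k\|\le L$ and $\|f_k-\Pi f_k\|\le L/\sqrt n$ for all $k$. There are $\sigma\ge1$ and $n_0$, depending only on $(L,c_0)$, such that Assumption \ref{as:mse} holds for $n\ge n_0$. Moreover, $\pi_n\to0$ under Assumption \ref{as:gauss}.
\end{lemma}

The conditions of the lemma are invariant to rotations, so Theorems \ref{thm:main}--\ref{thm:adapt} apply to one and the same model. From now on we take $\bar\sigma=\sigma$.

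\subsection{Main Results}

We say that $f$ has smoothness $s$ if, on each cube, $\|f\|\le L$ and $\|f-\sum_{j\le l}\Pi_jf\|\le L2^{-ls}$ for all $l\ge1$. For sufficiently regular wavelets, this describes a Besov ball $B^s_{2,\infty}$ up to constants. Let $\mathcal P(s,\lambda,\tau)$ be the set of distributions that satisfy Assumptions \ref{as:transfer} and \ref{as:reg}, have sources of smoothness $s$, and satisfy
\begin{equation}\label{eq:class}
\|Fu\|^2\ge\lambda\|u\|^2\quad\text{and}\quad|b'u|\le\tau\|Fu\|\quad\text{whenever }\mathbf 1'u=0.
\end{equation}
Up to the factor $L$, the number $\lambda$ bounds the eigenvalues of $H$ on contrasts from below. We allow $\lambda=0$. The number $\tau$ bounds how much a discrepancy on the matched group is amplified in the prediction. It ensures that $\Theta_I=\{\theta_0\}$, even if the weights are not identified. Define
\[
\lambda_n=\max\{\lambda,n^{-4s/(4s+d)}\},\qquad \rho_n=n^{-1/2}+n^{-1}\lambda_n^{-(2s+d)/(4s)},\qquad r_n=\min\{1,\tau\rho_n\}.
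\]

\begin{theorem}\label{thm:minimax}
Fix $s>d/2$ and $\epsilon>0$. There are positive constants $c,M,\lambda_0,n_1$ such that the following hold for all $n\ge n_1$, $\lambda\in[0,\lambda_0]$ and $\tau\ge1$ with $\tau^2\lambda\le1$.

(i) If $C$ covers $\theta_0$ with probability at least $1-\alpha$ on $\mathcal P(s,\lambda,\tau)$, then $P\{\ex(C)\ge cr_n\}\ge1-\alpha-\epsilon$ for some $P$ in this class.

(ii) For some $l$ that depends only on $n$ and the class, the interval that uses the single block $S_1\oplus\dots\oplus S_l$ in Step 1 satisfies $P\{\ex(C_{1-\alpha})\le Mr_n\}\ge1-\epsilon$ for all $P$ in the class.

(iii) The interval that uses the blocks $S_1,\dots,S_B$, which does not depend on $(s,\lambda,\tau)$, satisfies the same bound if $\lambda\ge(\sqrt{\log n}/n)^{4s/(4s+d)}$. For smaller $\lambda$, it satisfies the bound with $M(\log n)^{1/4}r_n$ in place of $Mr_n$.
\end{theorem}

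When $\tau$ is bounded, the minimax rate has three regimes:
\[
r_n\asymp\begin{cases}
n^{-1/2},&\lambda\ge n^{-2s/(2s+d)},\\
n^{-1}\lambda^{-(2s+d)/(4s)},&n^{-4s/(4s+d)}\le\lambda\le n^{-2s/(2s+d)},\\
n^{-2s/(4s+d)},&\lambda\le n^{-4s/(4s+d)}.
\end{cases}
\]
CS require $\lambda$ to be bounded away from zero. With one covariate and $s=2$, the parametric rate in fact survives down to $\lambda=n^{-4/5}$, and the rate is never worse than $n^{-4/9}$. If only the first inequality in (\ref{eq:class}) is assumed, the second holds with $\tau$ of order $\lambda^{-1/2}$. Valid intervals can then shrink to $\theta_0$ uniformly if and only if $\lambda n^{4s/(4s+d)}\to\infty$.

\section{Conclusion}

Inference in synthetic decomposition does not need the sources to be well separated. A split-sample interval is valid under any degree of collinearity, and the matrix $\I$ determines how precise it, or any other valid interval, can be. Our bounds do not identify sharp constants or the optimal dependence on $K$. The optimal rate for the pseudo-true prediction, when synthetic transferability fails, is also left open.

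\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anderson, T. W., and H. Rubin (1949): ``Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations,'' \textit{Annals of Mathematical Statistics}, 20, 46--63.

Bai, Y., K. Ponomarev, A. Santos, A. M. Shaikh, M. Tabord-Meehan, and A. Torgovitsky (2026): ``Inference for Linear Systems with Unknown Coefficients,'' arXiv:2604.24904.

Baraud, Y. (2002): ``Non-Asymptotic Minimax Rates of Testing in Signal Detection,'' \textit{Bernoulli}, 8, 577--606.

Bekker, P. A. (1994): ``Alternative Approximations to the Distributions of Instrumental Variable Estimators,'' \textit{Econometrica}, 62, 657--681.

Budanova, S., and E. Mbakop (2026): ``Inference on Linear Programs via Feasibility Testing,'' arXiv:2610.25453.

Cai, T. T., and M. G. Low (2004): ``An Adaptation Theory for Nonparametric Confidence Intervals,'' \textit{Annals of Statistics}, 32, 1805--1840.

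Canen, N., and K. Song (2023): ``Synthetic Decomposition for Counterfactual Predictions,'' arXiv:2307.05122. (Numbering refers to the revised version.)

Canen, N., and K. Song (2025): ``Simple Inference on a Simplex-Valued Weight,'' arXiv:2501.15692.

Chamberlain, G. (2007): ``Decision Theory Applied to an Instrumental Variables Model,'' \textit{Econometrica}, 75, 609--652.

Cox, G. F., X. Shi, and Y. Shimizu (2025): ``Testing Inequalities Linear in Nuisance Parameters,'' arXiv:2510.27633.

Donoho, D. L. (1994): ``Statistical Estimation and Optimal Recovery,'' \textit{Annals of Statistics}, 22, 238--270.

Dufour, J.-M., and J. Jasiak (2001): ``Finite Sample Limited Information Inference Methods for Structural Equations and Models with Generated Regressors,'' \textit{International Economic Review}, 42, 815--843.

Hoffman, A. J. (1952): ``On Approximate Solutions of Systems of Linear Inequalities,'' \textit{Journal of Research of the National Bureau of Standards}, 49, 263--265.

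Ingster, Y. I., and I. A. Suslina (2003): \textit{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

Koles\'ar, M. (2018): ``Minimum Distance Approach to Inference with Many Instruments,'' \textit{Journal of Econometrics}, 204, 86--100.

Liu, Y. (2025): ``Synthetic Parallel Trends,'' arXiv:2511.05870.

Meng, X., and Y. Li (2026): ``Fundamental Limits of Honest Inference with Heterogeneous Transfer Sources,'' arXiv:2611.14684.

Mikusheva, A., and L. Sun (2022): ``Inference with Many Weak Instruments,'' \textit{Review of Economic Studies}, 89, 2663--2686.

Moreira, M. J. (2009): ``A Maximum Likelihood Method for the Incidental Parameter Problem,'' \textit{Annals of Statistics}, 37, 3660--3696.

Spokoiny, V. G. (1996): ``Adaptive Hypothesis Testing Using Wavelets,'' \textit{Annals of Statistics}, 24, 2477--2498.

Tropp, J. A. (2012): ``User-Friendly Tail Bounds for Sums of Random Matrices,'' \textit{Foundations of Computational Mathematics}, 12, 389--434.

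Watson, G. N. (1944): \textit{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
\par}

\newpage
\begin{center}
{\Large\textsc{Supplemental Note}}
\end{center}
\appendix

\section{Uniform Validity and Optimality}

\subsection{Notation}

The letters $M$ and $c$ denote positive constants that may change from line to line and have only the dependence allowed in the result being proved. Let
\[
\delta_j=J_j/n,\qquad A_j=(H_j+\delta_jI_K)^{-1}H_j,\qquad Q_j=H_jA_j,\qquad q(u)=\sum_ju'Q_ju,
\]
so that $\|u\|_\I^2=nq(u)$. For each $j$, these matrices are symmetric and share the eigenvectors of $H_j$. Comparing eigenvalues gives
\begin{equation}\label{eq:spec}
\begin{gathered}
0\preceq A_j\preceq I_K,\qquad A_jH_jA_j\preceq Q_j,\qquad\delta_jA_j^2\preceq Q_j,\\
(I_K-A_j)H_j(I_K-A_j)\preceq\delta_jI_K.
\end{gathered}
\end{equation}
Since $H_j=Q_j+\delta_jA_j$, the third relation yields
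\begin{equation}\label{eq:HQ}
\|\Pi_jFu\|^2=u'H_ju\le u'Q_ju+\|u\|\,(\delta_j\,u'Q_ju)^{1/2}.
\end{equation}

\subsection{The Proof of Theorem \ref{thm:main}}

The first lemma shows that the estimated test functions capture the effective information in all directions at once. We apply it twice. In the lemma and in (\ref{eq:spec})--(\ref{eq:HQ}), $J_j$ can be any positive upper bound on $\dim S_j$.

\begin{lemma}\label{lem:instr}
Let $\hat f_1,\dots,\hat f_K$ satisfy Assumption \ref{as:mse}(i), and let $\Z$ be the span of $\{\Pi_j\hat f_k\}_{j,k}$. There is a random variable $\xi\ge0$ with $\E\xi^2\le3K^3\sigma^2$ such that, almost surely,
\[
\|u\|_\I\le(1+\xi)\sqrt n\,\|P_\Z Fu\|+2\xi\|u\|\quad\text{for all }u\in\R^K.
\]
\end{lemma}

\noindent\textbf{Proof:} Let $Du=\sum_ku_k(\hat f_k-f_k)$ and $z(u)=\sum_j\Pi_j(F+D)A_ju$, which belongs to $\Z$. Define
\begin{gather*}
R_1(u,v)=\sum_j\ip{DA_ju}{\Pi_jFA_jv},\qquad R_2(u,v)=\sum_j\ip{DA_ju}{\Pi_jF(I_K-A_j)v},\\
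R_3(u)=\sum_j\Pi_jDA_ju.
\end{gather*}
By (\ref{eq:spec}) and the orthogonality of the blocks,
\begin{equation}\label{eq:z}
\ip{z(u)}{Fu}=q(u)+R_1(u,u)+R_2(u,u),\qquad\|z(u)\|\le q(u)^{1/2}+\|R_3(u)\|.
\end{equation}

Take nonrandom $x_j\in\R^K$ and $g_j\in S_j$. Since $\sum_j\ip{Dx_j}{g_j}=\sum_k\ip{\hat f_k-f_k}{\sum_jx_{jk}g_j}$, Assumption \ref{as:mse}(i) and orthogonality give
\[
\E\Big(\sum_j\ip{Dx_j}{g_j}\Big)^2\le\frac{K\sigma^2}{n}\sum_j\|x_j\|^2\|g_j\|^2.
\]
Summing this bound over an orthonormal basis of $S_j$ also gives $\E\|\Pi_jDx_j\|^2\le K\sigma^2\delta_j\|x_j\|^2$. Together with (\ref{eq:spec}), these bounds imply
\begin{gather*}
n\E R_1(u,v)^2\le K\sigma^2\|u\|^2q(v),\qquad n\E R_2(u,v)^2\le K\sigma^2q(u)\|v\|^2,\\
\E\|R_3(u)\|^2\le K\sigma^2q(u).
\end{gather*}

Let $e_1,\dots,e_K$ be orthonormal eigenvectors of $\sum_jQ_j$. If $q(e_i)=0$, then $R_1(e_l,e_i)$, $R_2(e_i,e_l)$ and $R_3(e_i)$ vanish almost surely for all $l$. Define
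\[
\xi^2=\sum_{i:q(e_i)>0}\frac{1}{q(e_i)}\Big(\|R_3(e_i)\|^2+n\sum_{l=1}^K\left[R_1(e_l,e_i)^2+R_2(e_i,e_l)^2\right]\Big).
\]
Then $\E\xi^2\le3K^3\sigma^2$. Expand $u$ in the basis $(e_i)$ and apply the Cauchy--Schwarz inequality. This shows that $|R_1(u,u)|$ and $|R_2(u,u)|$ are at most $\xi\|u\|(q(u)/n)^{1/2}$, and that $\|R_3(u)\|\le\xi q(u)^{1/2}$. Since $\ip{z(u)}{Fu}\le\|z(u)\|\,\|P_\Z Fu\|$, we obtain from (\ref{eq:z})
\[
q(u)-2\xi\|u\|(q(u)/n)^{1/2}\le(1+\xi)q(u)^{1/2}\|P_\Z Fu\|.
\]
If $q(u)>0$, multiply by $(n/q(u))^{1/2}$. Otherwise the claim is trivial. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem \ref{thm:main}:} (i) Let $\zeta_k=\sqrt n\|P_{\Z_2}(\hat f_k^{(3)}-f_k)\|$. Given the first two parts of the data, $\Z_2$ is a fixed subspace of $\SSS$ of dimension at most $K$, so $\E\zeta_k^2\le K\sigma^2$. For $w\in\W$, we have $T(w)^{1/2}\le\zeta_0+\sum_{k\ge1}w_k\zeta_k$, and Minkowski's inequality gives $\E T(w)\le4K\sigma^2$. Likewise, $n\E(\hat\theta(w)-\theta(w))^2\le4\sigma^2$. By Markov's inequality, each of the inequalities in Steps 3 and 4 fails at $(w,\theta(w))$ with probability at most $\alpha/2$.

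(ii) Let $\xi_1$ be the variable of Lemma \ref{lem:instr} for the first part of the data. Conditionally on the first part, apply the lemma to the second part, with the single block $\Z_1$ and the dimension bound $KB$, and call the resulting variable $\xi_2$. The variables $\xi_1$, $\xi_2$, $\max_k\zeta_k$ and $\sqrt n\max_{w\in\Delta}|\hat\theta(w)-\theta(w)|$ have second moments bounded in terms of $K$ and $\sigma$. Hence they are all at most $M$ on an event of probability at least $1-\epsilon$. We work on this event.

Take $w\in\tilde C$, let $\bar w$ be the nearest point of $\W$, and set $u=w-\bar w$. Then $Fu=Fw-f_0$ and $\|u\|\le\sqrt2$. By Step 3,
\[
\sqrt n\|P_{\Z_2}Fu\|\le T(w)^{1/2}+2\max_k\zeta_k\le M\bar\sigma.
\]
Let $G$ be the Gram matrix of $P_{\Z_1}f_1,\dots,P_{\Z_1}f_K$, and let $y=nu'G(G+(KB/n)I_K)^{-1}Gu$. The second application of the lemma gives $y\le M\bar\sigma^2$. By (\ref{eq:HQ}) for the block $\Z_1$,
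\[
n\|P_{\Z_1}Fu\|^2\le y+\|u\|(KBy)^{1/2}\le M(\bar\sigma^2+\bar\sigma\sqrt B\|u\|).
\]
The first application of the lemma now gives
\[
\|u\|_\I^2\le M(\bar\sigma^2+\bar\sigma\sqrt B\|u\|).
\]
Using $\|u\|\le\sqrt2$, we get $\|u\|_\I\le M\bar\sigma B^{1/4}$. If $\gamma_n>0$, we can instead use $\|u\|\le\|u\|_\I/\sqrt{\gamma_n}$ and solve the quadratic inequality, to get $\|u\|_\I\le M\bar\sigma(1+(B/\gamma_n)^{1/2})$. Thus $\|w-w_0\|_\I=\|u\|_\I\le M\bar\sigma\kappa_n$.

The set $\{(w,t):w\in\Delta,\|w-w_0\|_\I\le t\}$ is convex and $\theta(\cdot)$ is affine. Therefore $\omega$ is the maximum of two nonnegative concave functions on $[0,\infty)$, one for each endpoint of $\Theta_I$, and so $\omega(t)\le t\omega(1)$ for $t\ge1$. It follows that $\dist(\theta(w),\Theta_I)\le M\bar\sigma\kappa_n\omega(1)$ for all $w\in\tilde C$. Finally, each point of $C_{1-\alpha}$ is within $M\bar\sigma/\sqrt n$ of such a $\theta(w)$. $\blacksquare$\medskip

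\noindent\textbf{Proof of Corollary \ref{cor:fixed}:} The null spaces of $\sum_{j\le l}H_j$ decrease to that of $F$ as $l$ grows. They are subspaces of $\R^K$, so for some fixed $l$ the matrix $G=\sum_{j\le l}H_j$ has the same null space as $F$. For large $n$ and all $j\le l$, $\delta_j$ is below every nonzero eigenvalue of $H_j$, so that $\I\succeq nG/2$. We have $\W=\{w\in\Delta:G^{1/2}(w-w_0)=0\}$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the norm of the constraint violations. Hence $\dist(w,\W)\le M\|G^{1/2}(w-w_0)\|$ on $\Delta$, with $M$ depending on $G$. Thus $\gamma_n\ge cn$, $\kappa_n=O(1)$ and $\omega(1)\le\|b\|\gamma_n^{-1/2}=O(n^{-1/2})$. Apply Theorem \ref{thm:main}(ii). $\blacksquare$

\subsection{The Proofs of Theorems \ref{thm:lower} and \ref{thm:adapt}}

We write $\mathrm{TV}$ for the total variation distance and $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le\mathsf h$, and that $\mathsf h^2$ is jointly convex, subadditive over products, and bounded by the Kullback--Leibler divergence.

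\begin{lemma}\label{lem:seq}
Let the data be sampled as in Assumption \ref{as:gauss}, with regression functions $\bar f_k+g_k$. Here the $\bar f_k$ are fixed, and $(g_0,\dots,g_K)\in\SSS^{K+1}$, extended by zero to $\XU$, is drawn from one of two priors. The total variation distance between the two laws of the data is at most $\pi_n$ plus that between the two laws of $(Z_0,\dots,Z_K)$, where the $Z_k-\sqrt ng_k$ are independent standard normal vectors in $\SSS$, independent of $(g_k)$.
\end{lemma}

\noindent\textbf{Proof:} The covariates have the same law under both priors, so we condition on them. Let $\Phi_k$ be the matrix of values of an orthonormal basis of $\SSS$ at $X_{k1},\dots,X_{kn}$, and identify elements of $\SSS$ with their coefficients. With probability $1-\pi_n$, we have $\Phi_k\Phi_k'\preceq nI_n$ for all $k$. In that case, adding an independent $N(0,I_n-\Phi_k\Phi_k'/n)$ vector and the values of $\bar f_k$ to $\Phi_kZ_k/\sqrt n$ reproduces the law of the outcomes. This operation is the same under both priors, so it cannot increase the distance. $\blacksquare$

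\begin{lemma}\label{lem:sphere}
Let $v$ be uniform on the unit sphere of $\R^J$, $J\ge1$, and let $\vartheta\ge0$. Given $v$, let $Y_1\sim N(\vartheta v,I_J)$ and $Y_0\sim N(x\vartheta v,I_J)$ be independent, and let $\mathsf Q_x$ be the unconditional law of $(Y_1,Y_0)$.

(i) $\E\exp(y'v)\le\exp(\|y\|^2/(2J))$ for all $y\in\R^J$.

(ii) $\mathsf h^2(\mathsf Q_x,\mathsf Q_{\tilde x})\le16(x-\tilde x)^2\vartheta^4/(\vartheta^2+J)$ for all $x,\tilde x\in[-1,1]$.
\end{lemma}

\noindent\textbf{Proof:} Let $\Psi(y)=\log\E\exp(y'v)$. The expectation is a normalized modified Bessel function of order $J/2-1$. Its product formula (Watson (1944), Section 15.41) reads
\[
\Psi(y)=\sum_{l\ge1}\log(1+\|y\|^2/z_l^2),
\]
where the $z_l$ are the positive zeros of the Bessel function of the first kind of that order. Comparing second derivatives at zero gives $\sum_l2/z_l^2=1/J$. The eigenvalues of the Hessian of the $l$-th term are among $2/(z_l^2+\|y\|^2)$ and $2(z_l^2-\|y\|^2)/(z_l^2+\|y\|^2)^2$, both at most $2/z_l^2$ in absolute value. Since $\nabla\Psi(0)=0$, we get
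\begin{equation}\label{eq:hess}
\|\nabla^2\Psi(y)\|_{\mathrm{op}}\le1/J,\qquad\|\nabla\Psi(y)\|\le\|y\|/J,
\end{equation}
and (i) follows.

For (ii), conditioning on $v$ gives $\mathsf h^2\le\vartheta^2(x-\tilde x)^2/2$, which suffices when $\vartheta^2\ge J$. Suppose that $\vartheta^2<J$. The density of $\mathsf Q_x$ relative to the standard normal law is $\exp\{\Psi(\vartheta(Y_1+xY_0))-\vartheta^2(1+x^2)/2\}$, so the score for $x$ is
\[
\mathsf s_x=\vartheta\,Y_0'\nabla\Psi(\vartheta(Y_1+xY_0))-\vartheta^2x.
\]
By (\ref{eq:hess}), for $|x|\le1$ its gradient in $(Y_1,Y_0)$ has norm at most $\vartheta^2(\|Y_1\|+3\|Y_0\|)/J$. The score is invariant to a common orthogonal transformation of $Y_1$ and $Y_0$, so its conditional law given $v$ does not depend on $v$. In particular, its conditional mean is zero. We apply the Gaussian Poincar\'e inequality, $\operatorname{Var}\varphi(Y)\le\E\|\nabla\varphi(Y)\|^2$ for normal $Y$ with identity covariance, conditionally on $v$. This gives
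\[
\E\,\mathsf s_x^2\le16\vartheta^4(J+\vartheta^2)/J^2\le32\vartheta^4/J.
\]
The derivative in $x$ of the square root of the density has squared $L^2$ norm $\E\,\mathsf s_x^2/4$. Hence $\mathsf h^2\le8(x-\tilde x)^2\vartheta^4/J$, which implies (ii). $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem \ref{thm:lower}:} We suppose that $\omega(1)$ is attained at the upper end of $\Theta_I$. The other case is symmetric. Choose $\bar w\in\W$ with $\theta(\bar w)=\max\Theta_I$, and $w^*\in\Delta$ with $\|w^*-\bar w\|_\I\le1$ and $\theta(w^*)=\theta(\bar w)+\omega(1)$. For $t\in(0,1/4]$, let $u=t(w^*-\bar w)$, so that $\|u\|_\I\le t$ and $\|u\|^2\le2t^2$.

For a rotation $O$, let $P_O$ be the law of the data at the rotated configuration. Its target function on $\XM$ is $OF\bar w$. Let $P_O^*$ be the law when, in addition, the weight is $\bar w+u\in\Delta$ and $4t/\sqrt n$ is added to each source on $\XU$. Since $O$ fixes the constants, the value of $\theta_0$ under $P_O^*$ does not depend on $O$. It equals
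\[
\theta^*=\theta(\bar w)+t\omega(1)+\tfrac12\ip{1}{Fu}+2t/\sqrt n.
\]
As $J_1=1$, we have $n\ip{1}{Fu}^2=nu'H_1u=nu'Q_1u+u'A_1u\le3t^2$. Therefore,
\begin{equation}\label{eq:sep}
\theta^*\ge\max\Theta_I+t\ell_n.
\end{equation}

Draw the restrictions of $O$ to $S_2,\dots,S_B$ independently from the Haar measures. We claim that
\begin{equation}\label{eq:tv}
\mathrm{TV}(\E P_O,\E P_O^*)\le\pi_n+Mt.
\end{equation}
Let $\tilde P_O$ be obtained from $P_O$ by adding $O\sum_{j\ge2}\Pi_jFu$ to the target function on $\XM$. The Kullback--Leibler divergence between $P_O^*$ and $\tilde P_O$ is
\[
\frac n4\left(\|\Pi_1Fu\|^2+\|Fu-\Pi Fu\|^2\right)+4Kt^2\le Mt^2.
\]
It remains to compare $\E P_O$ with $\E\tilde P_O$. By Lemma \ref{lem:seq}, we can do so with Gaussian vectors, which are independent across blocks. In block $j\ge2$, we observe $\sqrt nO\Pi_jf_k$, $k=1,\dots,K$, and $\sqrt nO\Pi_jFw$, each with standard normal noise, where $w$ is $\bar w$ or $\bar w+u$.

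Fix $j$, and let $e_1,\dots,e_K$ now be orthonormal eigenvectors of $nH_j$, with eigenvalues $\vartheta_i^2$ that are positive exactly for $i\le p$. Recombining the $K$ source vectors with coefficients $e_i$ is an orthogonal transformation. After it, the source vectors have means $\vartheta_iv_i$ for $i\le p$ and zero for $i>p$, where $(v_1,\dots,v_p)$ is a uniformly distributed orthonormal frame in $S_j$. The target vector has mean $\sum_{i\le p}x_i\vartheta_iv_i$, with $x_i=e_i'w\in[-1,1]$.

We pass from $\bar w$ to $\bar w+u$ by changing one $x_i$ at a time. When changing $x_i$, condition on $(v_l)_{l\ne i}$. Then $v_i$ is uniform on the unit sphere of their orthogonal complement, whose dimension is $J_j-p+1\ge J_j/p\ge J_j/K$. The components in this complement of the $i$-th source vector and of the target vector form the experiment of Lemma \ref{lem:sphere}. All other components are independent of these, and their law does not involve $x_i$. By convexity, the change has squared Hellinger distance at most $16K(e_i'u)^2\vartheta_i^4/(\vartheta_i^2+J_j)$. By the triangle and Cauchy--Schwarz inequalities, the squared distance for block $j$ is at most
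\[
16K^2\sum_i(e_i'u)^2\frac{\vartheta_i^4}{\vartheta_i^2+J_j}=16K^2nu'Q_ju.
\]
The sum over $j$ is at most $16K^2t^2$, which proves (\ref{eq:tv}).

Take $t$ with $Mt\le\epsilon$. Since $P_O^*\{\theta^*\in C\}\ge1-\alpha$ for all $O$, (\ref{eq:tv}) gives $P_O\{\theta^*\in C\}\ge1-\alpha-\epsilon-\pi_n$ for some $O$. The result follows from (\ref{eq:sep}), with $c=t$. $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem \ref{thm:adapt}:} Form a random set $\mathcal J$ by including each $j\in\{2,\dots,B\}$ independently with probability $B^{-1/2}$. Independently, draw $v_j$ uniformly from the unit sphere of $S_j$ for each $j$. For $t\in(0,1]$, let
\[
g=tn^{-1/2}\sum_{j\in\mathcal J}J_j^{1/4}v_j,
\]
so that $\|g\|^2\le\dim\SSS/n\le1$. Let $P_g$ correspond to $f_1=g$ on $\XM$, $f_1=1$ on $\XU$, $f_2=\dots=f_K=0$, and $w_0=(0,1,0,\dots,0)'$. Then $\theta(w)=w_1/2$. If $|\mathcal J|\ge\sqrt B/2$, we have $\Theta_I=\{0\}$ and
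\[
\|u\|_\I^2=u_1^2\sum_{j\in\mathcal J}\frac{t^4J_j}{t^2\sqrt{J_j}+J_j}\ge u_1^2\,\frac{t^4\sqrt B}{4}.
\]
Since $B\le n$, it follows that $\ell_n\le2t^{-2}B^{-1/4}$.

Let $P^*$ correspond to the same sources with $g=0$, and to $w_0=(1,0,\dots,0)'$. Under $P^*$, $\theta_0=1/2$. The laws $P^*$ and $P_g$ differ only through $f_1$ on $\XM$, because the target function vanishes on $\XM$ under both. In the experiment of Lemma \ref{lem:seq}, let $\chi^2$ be the chi-squared divergence of the mixture from the law at $g=0$. With $\tilde g$ an independent copy of $g$, Lemma \ref{lem:sphere}(i) gives
\[
1+\chi^2=\E\exp(n\ip{g}{\tilde g})\le\left(1+\frac{e^{t^4/2}-1}{B}\right)^{B}\le\exp(e^{t^4/2}-1).
\]
Since total variation is at most $\sqrt{\chi^2}$, we can choose $t$, depending only on $\epsilon$, such that $\mathrm{TV}(\E P_g,P^*)\le\pi_n+\epsilon/2$. By Chebyshev's inequality, the event $|\mathcal J|<\sqrt B/2$ has probability at most $\epsilon/2$ for $B\ge B_0$. Since $P^*\{1/2\in C\}\ge1-\alpha$, there is $g$ with $|\mathcal J|\ge\sqrt B/2$ and $P_g\{1/2\in C\}\ge1-\alpha-\epsilon-\pi_n$. On the event $1/2\in C$, we have $\ex(C)\ge1/2\ge t^2B^{1/4}\ell_n/4$. $\blacksquare$

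\section{Proofs for Nonparametric Regression}

\noindent\textbf{Proof of Lemma \ref{lem:reg}:} We use the following consequence of Theorem 1.1 of Tropp (2012). Let $\Sigma$ be a sum of independent positive semidefinite $N\times N$ matrices, each of operator norm at most $R$, and let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\E\Sigma$. Then each of the events $\lambda_{\min}(\Sigma)\le\mu_-/2$ and $\lambda_{\max}(\Sigma)\ge2\mu_+$ has probability at most $N\exp(-\mu_-/(8R))$.

Fix a population, a cube and a part of size $n'=\lfloor n/3\rfloor$. Let $N=\dim\SSS\le n/\log^2n$ and $\hat G=\sum_i\phi(X_i)\phi(X_i)'/n'$. With $R=c_0N$ and $\mu_-\ge n'/L$, we get $P\{\lambda_{\min}(\hat G)<1/(2L)\}\le1/n$ for $n\ge n_0$. The same bound with $\mu_-=\mu_+=n/2$ gives $\pi_n\to0$.

Take any square-integrable $g$ on the cube, and let $\beta$ be the coefficient vector of $\Pi g$. Write $f^\perp=f-\Pi f$, extended by zero off the cube. If $\lambda_{\min}(\hat G)\ge1/(2L)$, then
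\begin{align*}
\ip{g}{\hat f-f}&=\frac1{n'}\sum_i\beta'\hat G^{-1}\phi(X_i)(Y_i-f(X_i))\\
&\quad+\frac1{n'}\sum_i\beta'\hat G^{-1}\phi(X_i)f^\perp(X_i)-\ip{g}{f^\perp},
\end{align*}
and $\beta'\hat G^{-1}\beta\le2L\|g\|^2$. Given the covariates, the first term has second moment at most $2L^2\|g\|^2/n'$. By the Cauchy--Schwarz inequality, the square of the second is at most $2L\|g\|^2\sum_if^\perp(X_i)^2/n'$, whose expectation is at most $2L^4\|g\|^2/n$. The square of the third is at most $L^2\|g\|^2/n$. On the complementary event, $\hat f=0$, which contributes at most $L^2\|g\|^2/n$. Hence
\begin{equation}\label{eq:lin}
\E\ip{g}{\hat f-f}^2\le M\|g\|^2/n,
\end{equation}
which is Assumption \ref{as:mse}(i).

Summing (\ref{eq:lin}) over the basis gives $\E\|\hat f\|^2\le2L^2+2MN/n\le M$. The error $\hat b_k-b_k$ is the sum of two terms. One is the sampling error of the average over the draws from $P_0$, whose second moment is at most $L\E\|\hat f\|^2/n$. The other is $\int_{\XU}(\hat f-f)\,dP_0$, to which (\ref{eq:lin}) applies with $g$ the density of $P_0$. The argument for $\hat a$ is the same. $\blacksquare$\medskip

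\noindent\textbf{Proof of Theorem \ref{thm:minimax}:} Since $2^{Bd}\ge cn/\log^2n$ and $s>d/2$, we have $2^{-Bs}\le n^{-1/2}$ for large $n$. Thus Lemma \ref{lem:reg} applies throughout the class. We also note that
\begin{equation}\label{eq:rates}
\lambda_n^{-d/(2s)}\le n^{2d/(4s+d)}\le n^{2/3}\qquad\text{and}\qquad\rho_n\le2\lambda_n^{1/2}.
\end{equation}

(i) Let $j$ be the largest integer with $2^{-2js}\ge\lambda_n$. If $\lambda_0$ is small and $n$ is large, then by (\ref{eq:rates}), $2\le j\le B$ and $J_j\ge\max\{K,c\lambda_n^{-d/(2s)}\}$. Let $t=\min\{\lambda_n,\tau^{-2}\}$, so that $t\ge\lambda$. We work under Assumption \ref{as:gauss}, where the extra draws from $P_0$ act only as a randomization. Take orthonormal $g_1,\dots,g_K\in S_j$ and set $f_k=\sqrt t\,g_k$ on $\XM$. On $\XU$, set $f_1=\tau\sqrt t$ and $f_k=0$ for $k\ge2$. Let $w_0=(0,1,0,\dots,0)'$.

These sources have smoothness $s$, and $\|Fu\|^2=t\|u\|^2$ and $b'u=\tau\sqrt t\,u_1/2$. Hence the configuration belongs to $\mathcal P(s,\lambda,\tau)$. So do all its modifications in Theorem \ref{thm:lower}, because $\tau\sqrt t+n^{-1/2}\le L$ and a common shift does not alter $b'u$ when $\mathbf 1'u=0$. We have $\I=\iota I_K$ with $\iota=nt^2/(t+J_j/n)$, and
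\[
\frac t\iota=\frac1n+\frac{J_j}{n^2t}\ge c\rho_n^2.
\]
Moving the mass $\min\{1,(2\iota)^{-1/2}\}$ from the second weight to the first shows that
\[
\omega(1)\ge\frac\tau2\min\left\{\sqrt t,\sqrt{t/(2\iota)}\right\}\ge c\min\{1,\tau\lambda_n^{1/2},\tau\rho_n\}\ge cr_n,
\]
by (\ref{eq:rates}). Now apply Theorem \ref{thm:lower} with $\epsilon/2$, and use $\pi_n\to0$.

(ii) and (iii) Let $l$ be the smallest positive integer with $KL^22^{-2ls}\le\lambda_n/2$. Then $J_1+\dots+J_l\le M\lambda_n^{-d/(2s)}$, so $l\le B$ for large $n$ by (\ref{eq:rates}). Sum (\ref{eq:HQ}) over $j\le l$, apply the Cauchy--Schwarz inequality, and bound the rest of $Fu$ by smoothness. We obtain
\begin{equation}\label{eq:key}
\|Fu\|^2\le\frac{\|u\|_\I^2}{n}+M\frac{\lambda_n^{-d/(4s)}}{n}\|u\|\,\|u\|_\I+\frac{\lambda_n}2\|u\|^2.
\end{equation}
The same inequality holds when $\I$ is computed from the single block $S_1\oplus\dots\oplus S_l$, by (\ref{eq:HQ}) for that block. The argument below therefore applies to both intervals. Let $u=w-w_0$ with $w\in\Delta$.

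If $\lambda_n=\lambda$, we substitute $\|u\|\le\|Fu\|/\sqrt\lambda$ in (\ref{eq:key}) and solve the quadratic inequality. This gives
\begin{equation}\label{eq:strong}
\sqrt\lambda\,\|u\|\le\|Fu\|\le M\rho_n\|u\|_\I.
\end{equation}
If instead $\lambda_n=n^{-4s/(4s+d)}$, then $1/n\le\lambda_n^{-d/(4s)}/n=\lambda_n\le\rho_n^2$, and (\ref{eq:key}) gives $\|Fu\|\le M\rho_n$ whenever $\|u\|_\I\le1$. In both cases, (\ref{eq:class}) implies $\omega(1)\le M\tau\rho_n$. We also have $\omega(1)\le2\max_k|b_k|\le M$ and $n^{-1/2}\le r_n$. Hence $\ell_n\le Mr_n$.

It remains to bound $\kappa_n$ in Theorem \ref{thm:main}(ii). With a single block, $\kappa_n\le2$, which proves (ii). With the blocks $S_1,\dots,S_B$, we always have $\kappa_n\le M(\log n)^{1/4}$. If $\lambda\ge(\sqrt{\log n}/n)^{4s/(4s+d)}$, then (\ref{eq:strong}) applies and gives, for large $n$,
\[
\gamma_n\ge c\lambda/\rho_n^2\ge c\min\left\{n\lambda,\,n^2\lambda^{(4s+d)/(2s)}\right\}\ge c\log n\ge cB.
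\]
Thus $\kappa_n\le M$, which proves (iii). $\blacksquare$

\end{document}
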